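# Approximating the Causal-Effect Score: A Dichotomy for Unions of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Causal-Effect Score* measures the influence of a database tuple on a query answer. For conjunctive queries without self-joins, its exact computation on tuple-independent databases is known to be either tractable or #P-hard. We classify its approximation with relative error for all unions of conjunctive queries, with self-joins and constants allowed. For every such query, the score either has a fully polynomial randomized approximation scheme or is #BIS-hard to approximate. The criterion is decidable, and it differs from the criterion for exact computation.

## 1. Introduction

An *attribution score* explains a query answer by assigning a degree of relevance to each tuple. The *Causal-Effect Score* (CES) does so through interventions: it compares the probability of the query when a tuple is forced into the database with its probability when the tuple is forced out (Salimi et al., 2016). When the endogenous tuples are independent and have probability $\frac12$, the CES is the *Banzhaf Power Index* (Livshits et al., 2021).

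Azúa and Bertossi (2025) extended the CES to probabilistic databases and proved a dichotomy for the tuple-independent ones. For a Boolean conjunctive query without self-joins, the CES is computable in polynomial time if the query is hierarchical, and is #P-hard otherwise. They left the approximation of the hard cases open.

Sampling gives an *additive* approximation. However, a positive score can be exponentially small. In a database with many independent witnesses for the query, all scores are that small, and an additive estimate cannot tell them from zero. We therefore study *relative* error.

Our main result, Theorem 1, covers every union of conjunctive queries. We define a decidable class of *rooted* queries and prove the following.

- For a rooted query, the CES has a fully polynomial randomized approximation scheme (FPRAS). This includes queries whose exact score is #P-hard.
- For every other query, approximating the CES, even within a factor $2^{|D|^{1-\delta}}$, is as hard as approximating #BIS, the number of independent sets of a bipartite graph.

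Among conjunctive queries without self-joins, the rooted ones are exactly the hierarchical ones. Thus the hard side of the Azúa–Bertossi dichotomy persists under approximation, and a third class appears once self-joins are allowed. For self-join-free queries with a *triad*, we also prove NP-hardness of approximation within a factor $2^{c|D|}$.

Section 2 gives background and discusses earlier work. Section 3 introduces rooted queries, and Section 4 states the dichotomy. Section 5 treats the score with probabilities $\frac12$, and Section 6 lists open problems. All proofs are collected in the Appendix.

## 2. Background

**Relational Databases.** We fix a finite schema of maximum arity $r\ge1$ and an infinite set of constants. An *instance* is a finite set of tuples, i.e. ground atoms. A *Boolean conjunctive query* (BCQ) is an existentially closed, non-empty conjunction of atoms, and a UBCQ is a finite disjunction of BCQs. For a UBCQ $\mathcal Q$, we write $C_{\mathcal Q}$ for its set of constants, and $m$ for the largest number of atoms in a disjunct. An instance is *negative* if it falsifies $\mathcal Q$.

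The *components* of a BCQ are the maximal sets of atoms connected through shared variables. A ground atom is a component by itself. A BCQ is *hierarchical* if, for any two variables $x,y$, the sets $\mathit{Atoms}(x)$ and $\mathit{Atoms}(y)$ of atoms containing them are nested or disjoint. All results concern data complexity.

**Probabilistic Databases.** A *tuple-independent database* (TID) $D^p$ assigns a rational probability $p_\tau$, written in binary, to each tuple $\tau$ of an instance $D$. Exogenous tuples have probability $1$. A random *world* $W\subseteq D$ contains each $\tau$ independently with probability $p_\tau$. We write $P(\mathcal Q,D^p)$ for the probability that $W\models\mathcal Q$, and put $\bar P(D^p):=1-P(\mathcal Q,D^p)$.

Dalvi and Suciu (2012) proved that each UBCQ is either *safe*, and then $P(\mathcal Q,\cdot)$ is computable in polynomial time, or *unsafe*, and then it is #P-hard.

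**The Causal-Effect Score.** For an endogenous tuple $\tau$,
$$\mathit{CE}(D^p,\mathcal Q,\tau):=P(\mathcal Q\mid do(\tau\ \mathsf{in}))-P(\mathcal Q\mid do(\tau\ \mathsf{out})),$$
where the two interventions reset $p_\tau$ to $1$ and to $0$. We write $\mathit{CE}^{UI}$ when all endogenous tuples have probability $\frac12$.

**Approximate Counting.** An FPRAS returns, with probability at least $\frac34$, an estimate within a factor $1\pm\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. A problem is *#BIS-hard* if #BIS has an approximation-preserving reduction to it (Dyer et al., 2004). An FPRAS for such a problem would give one for #BIS.

Exact #BIS is #P-hard (Provan and Ball, 1983). Whether it has an FPRAS is a central open problem. Liu and Yin (2026) approximate it in time $\exp(\widetilde O(n^{1/3}))$.

**Related Work.** Livshits et al. (2021) give an FPRAS for the Shapley value of tuples. It relies on non-zero Shapley values being at least inverse polynomial, which fails for the CES. Karmakar et al. (2024) relate the exact computation of expected Banzhaf values to query probabilities. Kenig and Suciu (2021) show that unsafe queries remain #P-hard when all probabilities lie in $\{0,\frac12,1\}$.

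Closest to our question, Abramovich et al. (2024) connect Banzhaf values for non-hierarchical queries without self-joins to #BIS, in order to prove that ranking tuples is hard. Feng and Guo (2024) prove #BIS-hardness for the probability of disconnection in acyclic networks. We know of no earlier classification, for all UBCQs, of the relative approximability of the CES or of $\bar P$.

Several of our tools have earlier sources.

- States and roots are semantic counterparts of the conjunctive normal forms and separator variables of Dalvi and Suciu (2012).
- Cutting forbidden patterns into pieces, and using large girth, are familiar from Feder and Vardi (1998) and Hubička and Nešetřil (2015).
- The algorithm uses the union estimator of Karp et al. (1989) and the reduction from sampling to counting of Jerrum et al. (1986).
- The factorization argument in Lemma 3 adapts Lemma 1.2 of Kenig and Suciu (2021).
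- Balancing two dominant states with gadgets, and then cancelling vertex weights, follows the style of Goldberg and Jerrum (2007) and Galanis et al. (2016).

## 3. Rooted Queries

### 3.1 The States of a Query

Fix a UBCQ $\mathcal Q$ and a finite set of constants $C\supseteq C_{\mathcal Q}$. For instances $I$ and $J$, let $I\oplus_CJ$ be their union after the constants outside $C$ have been renamed apart.

**Definition 1.** (a) A *$C$-piece* is a component of a query obtained from a disjunct of $\mathcal Q$ by replacing some variables, possibly none, with constants from $C$. We view each piece as a BCQ.

(b) The *$C$-profile* of an instance is the set of $C$-pieces that it satisfies.

(c) A *$C$-state* is an inclusion-maximal set among the $C$-profiles of negative instances. An instance *fits* a $C$-state $t$ if its $C$-profile is contained in $t$. ■

A state describes a maximal way of keeping the query false.

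**Lemma 1.** The finitely many $C$-states $t$ can be computed, each together with an instance $A_t$ of profile $t$. Moreover:

(a) An instance is negative iff it fits some $C$-state.

(b) If $I$ and $J$ fit $t$, then $I\oplus_CJ$ fits $t$.

(c) If $A$ has $C$-profile $t$, then $I$ fits $t$ iff $A\oplus_CI$ is negative.

(d) For finite $C'\supseteq C$, an instance fits $t$ iff it fits some $C'$-state $t'\supseteq t$. ■

### 3.2 Conflicts and Roots

**Definition 2.** Let $t$ be a $C$-state.

(a) A *$t$-conflict* is an inclusion-minimal instance that does not fit $t$.

(b) The vertices of the graph $\mathcal G_t$ are all tuples over the infinite set of constants. Two distinct tuples are adjacent if some $t$-conflict contains both.

(c) A *root* of a connected component of $\mathcal G_t$ is a constant outside $C$ that occurs in all its tuples.

(d) $\mathcal Q$ is *rooted* if, for every $C\supseteq C_{\mathcal Q}$ with $|C\smallsetminus C_{\mathcal Q}|<r$ and every $C$-state $t$, each component of $\mathcal G_t$ with at least two tuples has a root. ■

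**Remark 1.** A conflict is the image of a piece, so it has at most $m$ tuples. By Lemma 1(b), a tuple whose constants all lie in $C$ belongs to no conflict with two or more tuples. It is therefore isolated in $\mathcal G_t$. ■

**Example 1.** Let $q_1:\exists x\exists y(R(x)\wedge S(x,y))$ and $q_2:\exists x'\exists y'(S(x',y')\wedge T(y'))$, and take $C=\emptyset$.

The only state of $\mathcal Q_\vee:=q_1\vee q_2$ is $\emptyset$. Its conflicts include $\{R(a),S(a,b)\}$ and $\{S(a,b),T(b)\}$. Hence $R(a)$ and $T(b)$ lie in one component, and $\mathcal Q_\vee$ is not rooted.

The BCQ $\mathcal Q_\wedge:=q_1\wedge q_2$ has the states $\{q_1\}$ and $\{q_2\}$. The conflicts of $\{q_2\}$ are the sets $\{R(a),S(a,b)\}$, and the component of $R(a)$ has root $a$. The other state is symmetric. ■

**Proposition 1.** (a) It is decidable whether a UBCQ is rooted.

(b) Every conjunction of hierarchical BCQs without self-joins is rooted, even if different conjuncts share relations.

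(c) A non-hierarchical BCQ without self-joins is not rooted. ■

## 4. Complexity of Approximating the CES

The CES is a difference of two values of $\bar P$, and relative approximations do not survive subtraction. Part (b) of the next proposition avoids the subtraction.

**Proposition 2.** Let $\mathcal Q$ be a UBCQ.

(a) The exact computations of the CES and of $P(\mathcal Q,\cdot)$ on TIDs are polynomial-time Turing equivalent.

(b) Consider a class of TIDs closed under resetting probabilities to $0$ or $1$. If $\bar P$ has an FPRAS on this class, then so does the CES. ■

**Theorem 1.** Let $\mathcal Q$ be a UBCQ.

(a) If $\mathcal Q$ is rooted, then $\mathit{CE}(D^p,\mathcal Q,\tau)$ has an FPRAS on TIDs.

(b) If $\mathcal Q$ is not rooted, then, for every fixed $\delta>0$, approximating $\mathit{CE}(D^p,\mathcal Q,\tau)$ on TIDs within a factor $2^{|D|^{1-\delta}}$ is #BIS-hard. Exact computation is #P-hard.

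Both statements also hold for $\bar P(D^p)$. ■

Together with Proposition 2(a) and the theorem of Dalvi and Suciu, this gives three classes.

**Corollary 1.** The CES of a UBCQ on TIDs has the following complexity.

| Query | Exact computation | Relative approximation |
|---|---|---|
| rooted and safe | polynomial time | polynomial time |
| rooted and unsafe | #P-hard | FPRAS |
| not rooted | #P-hard | #BIS-hard |

**Example 2** (ex. 1 cont.). The query $\mathcal Q_\wedge$ is rooted by Proposition 1(b), so its CES has an FPRAS. On the other hand, $P(\mathcal Q_\wedge)=P(q_1)+P(q_2)-P(\mathcal Q_\vee)$. The first two terms are tractable, and the last is #P-hard (Dalvi and Suciu, 2012). Hence the exact CES of $\mathcal Q_\wedge$ is #P-hard. ■

**Remark 2.** By Proposition 1, hierarchical BCQs without self-joins fall in the first row, and non-hierarchical ones in the last. The middle column then specializes to the dichotomy of Azúa and Bertossi (2025). ■

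## 5. The Score with Uniform Probabilities

For exact query evaluation, restricting probabilities to $\{0,\frac12,1\}$ does not change the classification (Kenig and Suciu, 2021). For approximation it does, unless #BIS has an FPRAS.

**Proposition 3.** For the non-rooted query $\mathcal Q_\vee$ of Example 1, $\mathit{CE}^{UI}$ has an FPRAS, even in the presence of exogenous tuples. On arbitrary TIDs, approximating its CES reduces to approximating #BIS. ■

Thus Theorem 1(b) cannot be extended to the uniform score without giving an FPRAS for #BIS. Nor can it be strengthened to NP-hardness of approximation without proving the same for #BIS.

Both improvements are possible for a natural subclass. A *triad* consists of three distinct atoms $A_1,A_2,A_3$ with the following property. Whenever $\{i,j,l\}=\{1,2,3\}$, some sequence of atoms leads from $A_i$ to $A_j$ in which consecutive atoms share a variable that does not occur in $A_l$. The triangle $R(x,y),S(y,z),T(z,x)$ is an example. Triads come from the study of resilience (Freire et al., 2015; Makhija and Gatterbauer, 2023), and our reduction builds on that idea.

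**Theorem 2.** Let $\mathcal Q$ be a BCQ without self-joins that has a triad. There is $c>0$ such that approximating $\mathit{CE}^{UI}$ within a factor $2^{c|D|}$, on instances with exogenous tuples, is NP-hard. ■

## 6. Discussion and Conclusions

If #BIS has no FPRAS, the rooted queries are exactly the UBCQs whose CES has an FPRAS on TIDs. Several questions remain.

*Uniform Probabilities:* Proposition 3 suggests a different boundary for the Banzhaf index. We have not determined it.

*The Hard Side:* Some non-rooted queries are equivalent to #BIS, and others are NP-hard to approximate. We do not know whether every non-rooted query is of one of these two kinds.

*Recursive Queries:* Our proofs use the finiteness of the set of states and the bounded size of conflicts. Both can fail for Datalog queries.

*Deterministic Algorithms:* We do not know whether the scheme in Theorem 1(a) can be derandomized.

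# Appendix: Proofs

## A. Proofs of Section 3

**Proof of Lemma 1.** For a set $S$ of pieces, let $A_S$ be the $\oplus_C$-sum of their canonical instances, in which variables become fresh constants. It maps homomorphically, fixing $C$, to every instance whose profile contains $S$. Hence the states are the maximal sets $S$ for which $A_S$ is negative, and for these $A_S$ has profile $S$. This gives the computation.

(a) A negative instance fits a state by definition. Conversely, the components of the disjuncts of $\mathcal Q$ are pieces. If an instance fitting $t$ satisfied a disjunct, then $A_t$ would satisfy it too.

(b) We claim that a piece $q$ holds in $I\oplus_CJ$ iff, after replacing some variables of $q$ by constants from $C$, each resulting component holds in $I$ or in $J$.

Sufficiency is clear, because different components share no variables. For necessity, take a match of $q$ and substitute the variables that it sends into $C$. Each remaining variable is sent to a constant that belongs to only one summ. Hence each component is matched within one summ.

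These components are again pieces. So the profile of $I\oplus_CJ$ is a monotone function of the profiles of $I$ and $J$. If both fit $t$, it is contained in the profile of $A_t\oplus_CA_t$. That instance maps to $A_t$, so its profile is $t$.

(c) If $I$ fits $t$, apply (b) and (a). If $A\oplus_CI$ is negative, its profile contains $t$, and equals $t$ by maximality. Hence $I$ fits $t$.

(d) Every $C$-piece is a $C'$-piece. If $t'\supseteq t$, the $C$-pieces in $t'$ form the $C$-profile of the negative instance $A_{t'}$, which equals $t$ by maximality. So an instance fitting $t'$ fits $t$.

Conversely, suppose that $I$ fits $t$. Add to $I$ a copy of $A_t$ whose constants outside $C$ are fresh. The result is negative, so it fits some $C'$-state $t'$. Then $t'\supseteq t$, and $I$ fits $t'$. ■

**Proof of Proposition 1.** (a) Up to renaming, there are finitely many pairs $(C,t)$ to check. Let $R_0(\tau)$ be the set of constants of $\tau$ outside $C$, and put
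$$R_{i+1}(\tau):=R_i(\tau)\cap\bigcap_{\tau'\text{ adjacent to }\tau}R_i(\tau').$$
The sets $R_i(\tau)$ decrease to the set of roots of the component of $\tau$.

The construction commutes with permutations of constants that fix $C$. Under these permutations there are finitely many orbits of tuples and of conflicts, and they can be listed. Each $R_i$ is described by a set of argument positions for each orbit of tuples. So the iteration is computable and terminates.

(b) First let $q$ be a hierarchical BCQ without self-joins, and let $t$ be a $C$-state of $q$, for any finite $C\supseteq C_q$. Order the variables so that $x$ precedes $y$ whenever $\mathit{Atoms}(x)\supsetneq\mathit{Atoms}(y)$.

Let $N$ be a conflict with at least two tuples. It is the image of a piece outside $t$ under a match $h$. Substitute the variables that $h$ sends into $C$, obtaining $q'$. If $q'$ had several components, their images would be proper subsets of $N$, and so would fit $t$. Their $\oplus_C$-sum would then fit $t$ while satisfying the piece, which is impossible. Hence $q'$ is connected.

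Since $q$ is hierarchical, the first variable $x$ of $q'$ occurs in every atom of $q'$. So, in each tuple of $N$, the constant $h(x)$ is the value of the first variable of the corresponding atom whose value lies outside $C$. This description depends on the tuple alone, because its relation name determines the atom. The constant so described is therefore the same throughout a component of $\mathcal G_t$, and it is a root.

Now let $\mathcal Q$ be a conjunction of such queries, and let $t$ be a $C$-state of $\mathcal Q$. The instance $A_t$ falsifies some conjunct $q$, and then so does every instance fitting $t$. Let $t'$ be a $C$-state of $q$ that $A_t$ fits.

If $I$ fits $t'$, then $A_t\oplus_CI$ falsifies $q$, so $I$ fits $t$. In particular, $A_{t'}$ fits $t$. If $I$ fits $t$, then $A_{t'}\oplus_CI$ fits $t$ and falsifies $q$, so $I$ fits $t'$. Hence $\mathcal G_t=\mathcal G_{t'}$, and the first case applies.

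(c) Let $x,y$ violate the hierarchy condition, so that $r\ge2$. Take new constants $a,b,c$ and put $C:=C_{\mathcal Q}\cup\{c\}$. In the atoms of $\mathcal Q$, replace $x$ by $a$, $y$ by $b$, and all other variables by $c$. Let $N$ consist of the resulting tuples that contain $a$ or $b$, and let $I$ consist of the others.

The $\oplus_C$-sum of $I$ and all the instances $N\smallsetminus\{\tau\}$, for $\tau\in N$, is negative. Indeed, an atom containing both $x$ and $y$ forces a match to send these variables to the copies of $a$ and $b$ in a single summand $N\smallsetminus\{\tau\}$. The atom that produced $\tau$ then has no image.

Let $t$ be a state that this sum fits. All proper subsets of $N$ fit $t$, but $N$ does not, since $I\oplus_CN\models\mathcal Q$. So $N$ is a conflict. It has a tuple whose only constant outside $C$ is $a$, and one whose only such constant is $b$. Its component therefore has no root. ■

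## B. Proofs of Proposition 2 and Theorem 1(a)

We use a standard fact (Jerrum et al., 1986; Karp et al., 1989).

**Lemma 2.** Let $E_1,\dots,E_k$ be events on the worlds of $D^p$, with polynomial-time membership tests. Suppose that the probabilities $P(E_i)$ have an FPRAS, also after any tuple probabilities are reset to $0$ or $1$. Then $P(\bigcup_iE_i)$ has an FPRAS, whose running time is also polynomial in $k$.

**Proof.** To sample a world conditioned on $E_i$, decide the tuples in order. The next tuple $\tau$ should be included with probability
$$\frac{p_\tau z_1}{p_\tau z_1+(1-p_\tau)z_0},$$
where $z_b$ is the probability of $E_i$ with the earlier decisions fixed and $p_\tau$ reset to $b$. Estimates with relative error and failure probability at most $\xi$ give a sampler with total variation error $O(|D|\xi)$.

Estimate each $P(E_i)$, and return $0$ if all estimates vanish. Otherwise, choose $i$ in proportion to the estimates, sample $W$ from $E_i$, and accept if $i$ is the least index with $W\in E_i$. With exact values, the acceptance probability is $P(\bigcup_iE_i)/\sum_iP(E_i)\ge1/k$. It therefore suffices to take $\xi$ to be a small multiple of $\varepsilon/(k|D|)$ and to run $O(k/\varepsilon^2)$ trials. ■

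**Proof of Proposition 2.** (a) Two query probabilities determine the CES. Conversely, list the tuples as $\tau_1,\dots,\tau_n$, regard them all as endogenous, and let $D_i^p$ consist of the first $i$. Then
$$P(\mathcal Q,D_i^p)-P(\mathcal Q,D_{i-1}^p)=p_{\tau_i}\,\mathit{CE}(D_i^p,\mathcal Q,\tau_i).$$
Summing over $i$ gives $P(\mathcal Q,D^p)$.

(b) Let $W$ be a random world with $p_\tau$ reset to $0$. By monotonicity, the CES is the probability that $W$ is negative and $W\cup\{\tau\}\models\mathcal Q$. This event is the union of the events
$$E_N:\qquad N\smallsetminus\{\tau\}\subseteq W\ \text{ and }\ W\text{ is negative},$$
where $N$ ranges over the polynomially many images in $D$ of disjuncts of $\mathcal Q$ with $\tau\in N$.

The probability of $E_N$ is $\prod_{\tau'\in N\smallsetminus\{\tau\}}p_{\tau'}$ times the value of $\bar P$ with these probabilities reset to $1$ and $p_\tau$ reset to $0$. The same formula holds after further resetting, so Lemma 2 applies. ■

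**Proof of Theorem 1(a).** We prove the following statement by downward induction on $j=r,\dots,0$.

> Let $|C\smallsetminus C_{\mathcal Q}|=j$ and let $t$ be a $C$-state. On TIDs in which every tuple contains all constants of $C\smallsetminus C_{\mathcal Q}$, the probability that $W$ fits $t$ has an FPRAS.

List the $t$-conflicts contained in $D$, which takes polynomial time by Remark 1. Partition $D$ into the connected components $K$ of the hypergraph that they form. A world fits $t$ iff it contains no conflict. By independence,
$$P(W\text{ fits }t)=\prod_K P(W\cap K\text{ fits }t).$$
The factor of a singleton $K=\{\tau\}$ is $1$ or $1-p_\tau$, and is computed exactly. If $j=r$, all constants of $D$ lie in $C$, so every component is a singleton.

Let $j<r$ and $|K|\ge2$. Since $K$ lies in a component of $\mathcal G_t$, its tuples share a constant $a\notin C$. By Lemma 1(d), the event that $W\cap K$ fits $t$ is the union of the events that it fits $t'$, over the $(C\cup\{a\})$-states $t'\supseteq t$. The induction hypothesis applies to each of them, whatever the tuple probabilities. So Lemma 2 gives an FPRAS for this factor.

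Estimate each factor with relative error $\varepsilon/(2|D|)$ and failure probability $1/(4|D|)$, and multiply. The recursion has depth at most $r$, so the running time is polynomial.

By Lemma 1(a) and Lemma 2, the case $j=0$ gives an FPRAS for $\bar P$. Proposition 2(b) then gives one for the CES. ■

## C. Proof of Theorem 1(b)

Fix a $C$-state $s$ and a component $K$ of $\mathcal G_s$ that has at least two tuples and no root. We construct gadgets for edges and for vertices, and assemble them along a bipartite graph.

To *assemble* TIDs means to take the union of independent worlds drawn from them. The result is again a TID: a tuple that occurs in several parts, with probabilities $p_i$, receives probability $1-\prod_i(1-p_i)$.

### C.1 The Edge Gadget

Choose $\tau_1\in K$, and let $X=\{a_1,\dots,a_d\}$ be its constants outside $C$. By Remark 1, $d\ge1$. Since $K$ has no root, each $a_i$ is missing from some tuple $\upsilon_i\in K$. Choose a set $Y=\{b_1,\dots,b_d\}$ of $d$ constants that occur neither in $C$, nor in $\tau_1$, nor in any $\upsilon_i$.

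The transposition of $a_i$ and $b_i$ induces an automorphism of $\mathcal G_s$ that fixes $\upsilon_i$, and hence preserves $K$. Applying all $d$ transpositions to $\tau_1$ gives a tuple $\tau_2\in K$ whose set of constants outside $C$ is $Y$.

Take a path from $\tau_1$ to $\tau_2$ in $\mathcal G_s$, choose a conflict for each of its edges, and let $J$ be the union of these conflicts.

Let $\mathcal S_X$ be the set of $(C\cup X)$-states containing $s$, and define $\mathcal S_Y$ likewise. Whenever we use $A_t$ with $t\in\mathcal S_X$, its constants outside $C\cup X$ are taken to be fresh. The same convention applies to $\mathcal S_Y$.

For $t\in\mathcal S_X$ and $u\in\mathcal S_Y$, say that $W\subseteq J$ *joins* $(t,u)$ if $A_t\cup W\cup A_u$ is negative. We need three observations.

1. *The empty set joins every pair.* Both $A_t$ and $A_u$ fit $s$, and they share only constants from $C$.

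2. *$W$ fits $s$ iff it joins some pair.* If $W$ joins $(t,u)$, it fits $t$ and hence $s$. Conversely, if $W$ fits $s$, it fits some $t\in\mathcal S_X$. Then $A_t\cup W$ fits $t$, hence $s$, and hence some $u\in\mathcal S_Y$. So $W$ joins $(t,u)$.

3. *$\{\tau_1\}$ joins $(t,u)$ iff it fits $t$, and this holds for some but not all $t$.* By (1), $A_u$ fits $t$, so the equivalence follows from Lemma 1(b,c) over $C\cup X$. Now take an $s$-conflict $N\ni\tau_1$ with $|N|\ge2$. Its proper subset $\{\tau_1\}$ fits some $t\in\mathcal S_X$, and $N\smallsetminus\{\tau_1\}$ fits some $t'\in\mathcal S_X$. If $\{\tau_1\}$ also fitted $t'$, then $N$ would fit $t'$, because all constants of $\tau_1$ lie in $C\cup X$. Then $N$ would fit $s$, a contradiction.

The analogue of (3) holds for $\tau_2$ and $u$.

Given probabilities $(p_\tau)_{\tau\in J}$, let $M(t,u)$ be the probability that a world of $J^p$ joins $(t,u)$.

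**Lemma 3.** For some rational probabilities in $(0,1)$, the matrix $M$ has positive entries and rank at least two.

**Proof.** Positivity follows from (1). Each entry is a multilinear polynomial in the variables $p_\tau$. It suffices to show that some $2\times2$ minor is a non-zero polynomial. Suppose that all these minors vanish identically.

Divide each row by the greatest common divisor of its entries. The resulting rows are primitive and proportional, so by unique factorization they differ only by rational factors. Therefore $M(t,u)=f_tg_u$ for some non-zero polynomials $f_t$ and $g_u$. By multilinearity, no $f_t$ shares a variable with any $g_u$.

Let $J_1$ consist of the tuples whose variables occur in some $f_t$, and put $J_2:=J\smallsetminus J_1$. Evaluating at the indicator vector of $W$ and using (2), we obtain
$$W\text{ fits }s\iff\big(\exists t:f_t(W\cap J_1)\ne0\big)\ \text{ and }\ \big(\exists u:g_u(W\cap J_2)\ne0\big).$$
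Thus, if $W\cap J_1$ and $W\cap J_2$ both fit $s$, so does $W$. Every conflict contained in $J$ therefore lies entirely in $J_1$ or entirely in $J_2$. By the choice of $J$, the tuples $\tau_1$ and $\tau_2$ lie in the same part.

By (1), $f_t(\emptyset)\ne0$ for every $t$. If $p_{\tau_1}$ occurred in no $f_t$, then whether $\{\tau_1\}$ joins $(t,u)$ would not depend on $t$. This contradicts (3), so $\tau_1\in J_1$. Symmetrically, $p_{\tau_2}$ occurs in some $g_u$, so $\tau_2\in J_2$. This is a contradiction. ■

We fix such probabilities, and use $J^p$ as the edge gadget.

### C.2 The Vertex Gadgets

For a TID and $t\in\mathcal S_X$, let the *weight* $w(t)$ be the probability that its world fits $t$. In this subsection we assemble copies that share only constants from $C\cup X$. By Lemma 1(b), weights then multiply, and so do the probabilities of fitting two given states at once.

Given distinct $t_0,t_1\in\mathcal S_X$, call a world *bad* if it fits both of them, or if it fits some other state of $\mathcal S_X$.

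**Lemma 4.** There is a connected graph on $\mathcal S_X$ with the following property. For each edge $\{t_0,t_1\}$, and given rationals $\rho>0$ and $0<\eta<1$ in binary, one can construct in polynomial time a TID and its weights, such that $w(t_0)>0$,
$$e^{-\eta}\rho\le\frac{w(t_1)}{w(t_0)}\le e^{\eta}\rho,\qquad\text{and}\qquad P(\text{bad})\le\eta\min\{w(t_0),w(t_1)\}.$$
The same holds for $\mathcal S_Y$.

**Proof.** Let $\Gamma_t(p)$ be $A_t$ with probability $p$ on each tuple. Its weight at $t$ is $1$. For $t'\ne t$, the instance $A_t$ does not fit $t'$, by maximality. So the weight at $t'$ is a polynomial in $p$ that equals $1$ at $p=0$, equals $0$ at $p=1$, and lies strictly between these values for $0<p<1$.

*The graph.* Let $v(t')\in\mathbb R^{\mathcal S_X}$ have as its $t$-coordinate the logarithm of the weight of $\Gamma_t(\frac12)$ at $t'$. Among these points, $v(t)$ is the unique maximizer of the $t$-coordinate. So none is a convex combination of the others, and no three are collinear.

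Join $t_0$ and $t_1$ if, for some vector $\lambda$ with positive entries, both $\lambda\cdot v(t_0)$ and $\lambda\cdot v(t_1)$ strictly exceed $\lambda\cdot v(t)$ for all other $t$.

This graph is connected. Each state is the unique maximizer of $\lambda\cdot v(\cdot)$ on a non-empty open set of positive vectors $\lambda$. The vectors at which three states tie lie in finitely many subspaces of codimension two. A generic segment between two of the open sets avoids these subspaces. Along it the maximizer changes finitely often, and each change is a tie between exactly two states, which are then joined.

*The gadget.* For an edge $\{t_0,t_1\}$, we may take $\lambda$ to be integral, since its defining condition is open and invariant under scaling. Assemble $\lambda_t$ copies of $\Gamma_t(\frac12)$ for each $t$, obtaining a fixed TID $\Gamma$. Let $w_*>0$ be the smaller of its weights at $t_0$ and $t_1$. All its other weights are less than $w_*$.

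The probability that a world of $\Gamma$ fits both $t_0$ and $t_1$ is also less than $w_*$. Indeed, each of its factors is at most the corresponding factor of $w(t_i)$, and strictly smaller for the copies of $\Gamma_{t_i}(\frac12)$.

Hence there is a constant $\theta<1$ such that, for $L$ assembled copies of $\Gamma$, the weights at $t_0$ and $t_1$ are at least $w_*^L$, and
$$P(\text{bad})\le|\mathcal S_X|\,\theta^Lw_*^L.$$
Choose $L$, polynomial in the input size, with $|\mathcal S_X|\theta^L\le\frac\eta3\min\{\rho,1/\rho\}$.

If the current ratio $w(t_1)/w(t_0)$ is at least $\rho$, add one copy of $\Gamma_{t_0}(p)$. Otherwise add one copy of $\Gamma_{t_1}(p)$. Bisection on a fixed polynomial finds, in polynomial time, a rational $p$ that brings the ratio within a factor $e^{\pm\eta}$ of $\rho$.

This addition leaves one of the two weights unchanged, so both are now at least $\frac13\min\{\rho,1/\rho\}\,w_*^L$. It does not increase $P(\text{bad})$. The required bounds follow. ■

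There are edges $\{t_0,t_1\}$ and $\{u_0,u_1\}$ of the two graphs for which the $2\times2$ matrix
$$B(i,j):=M(t_i,u_j)$$
is non-singular. Otherwise, connectivity on $\mathcal S_Y$ would make the rows of any two adjacent states proportional. Connectivity on $\mathcal S_X$ would then give $M$ rank one, contradicting Lemma 3.

Fix such edges. Exchanging $u_0$ and $u_1$ if necessary, assume that $\det B<0$.

### C.3 Assembling the Gadgets

Let $H$ be a bipartite graph with $n$ vertices and girth greater than $m$, with a positive rational $\rho_v$ at each vertex. We assemble a TID $D^p$ from the following parts.

- One exogenous copy of $A_s$.
- For each left vertex $v$, the gadget of Lemma 4 for $t_0,t_1,\rho_v,\eta$, with $X$ renamed to a fresh set $X_v$.
- For each right vertex $v$, the corresponding gadget for $u_0,u_1$, with $Y$ renamed to a fresh set $Y_v$.
- For each edge $e=vv'$, a copy of $J^p$ with $X,Y$ renamed to $X_v,Y_{v'}$.

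All other constants outside $C$ are private to their part. Let $W_v$ and $W_e$ be the independent worlds of the parts, and let $W$ be the assembled world. Since $W$ contains $A_s$, it is negative iff it fits $s$.

A *labelling* $\sigma$ assigns states from $\mathcal S_X$ to left vertices and states from $\mathcal S_Y$ to right vertices, renamed accordingly. Let $E_\sigma$ be the event that each $W_v$ fits $\sigma(v)$ and each $W_{vv'}$ joins $(\sigma(v),\sigma(v'))$.

**Lemma 5.** $W$ is negative iff $E_\sigma$ holds for some labelling $\sigma$.

**Proof.** ($\Rightarrow$) Process the vertices in turn, maintaining an instance that contains $W$ and fits $s$. At vertex $v$, Lemma 1(d) gives a state $\sigma(v)$ that the current instance fits. Add a copy of $A_{\sigma(v)}$. The result fits $\sigma(v)$, and hence $s$. The final instance is negative, and its subinstances witness all the conditions in $E_\sigma$.

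($\Leftarrow$) Put $W_v^+:=W_v\cup A_{\sigma(v)}$. For a subtree $T$ of $H$, let $W_T$ be the union of the instances $W_v^+$ and $W_e$ over its vertices and edges. We show by induction that $W_T$ fits $s$. For a single vertex, $W_v^+$ fits $\sigma(v)$, and hence $s$.

Otherwise, remove an edge $e=vv'$, with $v$ on the left, leaving subtrees $T_1\ni v$ and $T_2\ni v'$. Write $t=\sigma(v)$ and $u=\sigma(v')$. By induction, $W_{T_1}$ is negative. It contains $A_t$, so its $(C\cup X_v)$-profile is $t$. Likewise, the $(C\cup Y_{v'})$-profile of $W_{T_2}$ is $u$.

Since $A_t\cup W_e\cup A_u$ is negative, Lemma 1(c) over $C\cup X_v$ shows that $W_{T_1}\cup W_e\cup A_u$ is negative. Hence $W_{T_1}\cup W_e$ fits $u$. By Lemma 1(b) over $C\cup Y_{v'}$, the instance $W_T$ fits $u$, and so fits $s$.

Finally, a match of $\mathcal Q$ in $W$ would use at most $m$ tuples. It would lie in the union of $A_s$, all the $W_v^+$, and at most $m$ of the $W_e$. By the girth assumption, these edges form a forest. That union is therefore a $\oplus_C$-sum of instances fitting $s$, and is negative. So no match exists. ■

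By independence,
$$P(E_\sigma)=\prod_vw_v(\sigma(v))\prod_{vv'}M(\sigma(v),\sigma(v')).$$
Call $\sigma$ *binary* if it uses only $t_0,t_1,u_0,u_1$, and identify it with a map to $\{0,1\}$. Let $\Sigma$ be the sum of $P(E_\sigma)$ over the binary labellings. Let $\mu>0$ be the least entry of $M$, and put $k:=\max\{|\mathcal S_X|,|\mathcal S_Y|\}$. Then
$$(1-\eta)^n\,\Sigma\ \le\ \bar P(D^p)\ \le\ (1+k\eta\mu^{-n})^n\,\Sigma.\tag{1}$$

For the lower bound, intersect each binary $E_\sigma$ with the event that no $W_v$ is bad. These intersections are pairwise disjoint. By Lemma 4, each has probability at least $(1-\eta)^nP(E_\sigma)$.

For the upper bound, use the union bound over all labellings. Let $\sigma$ have $j$ non-binary labels, and let $\sigma'$ replace them by $0$. Each affected vertex has $w_v(\sigma(v))\le\eta w_v(0)$ and fewer than $n$ incident edges. Hence $P(E_\sigma)\le(\eta\mu^{-n})^jP(E_{\sigma'})$. Summing over $\sigma$ gives (1).

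Now define
$$Z(H,\rho):=\sum_{\sigma\in\{0,1\}^{V(H)}}\ \prod_v\rho_v^{\sigma(v)}\prod_{vv'}B(\sigma(v),\sigma(v')).$$
Given $0<\varepsilon<1$, take $\eta:=\varepsilon\mu^n/(4kn)$. By (1) and Lemma 4,
$$e^{-\varepsilon}\le\frac{\bar P(D^p)}{Z(H,\rho)\prod_vw_v(0)}\le e^{\varepsilon}.\tag{2}$$
Both $D^p$ and $\prod_vw_v(0)$ are computable in time polynomial in the size of $(H,\rho)$ and in $\log(1/\varepsilon)$.

### C.4 Encoding Independent Sets

Let $G$ be a bipartite graph with $i(G)$ independent sets. Fix an odd $\ell>m$. The matrix $B':=(BB^{\mathsf T})^{(\ell-1)/2}B$ has positive entries and determinant $(\det B)^\ell<0$. Hence
$$B'(i,j)=\kappa\,\alpha^i\beta^j\gamma^{ij}$$
for fixed positive rationals $\kappa,\alpha,\beta,\gamma$ with $\gamma<1$.

Obtain $H$ by replacing each edge of $G$ with $h$ internally disjoint paths of length $\ell$. This graph is bipartite and has girth at least $2\ell$. Put $\rho_v:=\alpha^{-h\deg_G(v)}$ on the left vertices of $G$, $\rho_v:=\beta^{-h\deg_G(v)}$ on its right vertices, and $\rho_v:=1$ on the new vertices.

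Summing over the labels of the new vertices turns each path into a factor $B'$. The powers of $\alpha$ and $\beta$ cancel, leaving
$$Z(H,\rho)=\kappa^{h|E(G)|}\sum_{S\subseteq V(G)}\gamma^{h\,e(S)},$$
where $e(S)$ is the number of edges inside $S$. The last sum lies between $i(G)$ and $i(G)+2^{|V(G)|}\gamma^h$.

Choose $h=O(|V(G)|+\log(1/\varepsilon))$ so that $2^{|V(G)|}\gamma^h\le\varepsilon$. By (2), a known rational multiple of $\bar P(D^p)$ is within a factor $e^{\pm2\varepsilon}$ of $i(G)$.

This proves that approximating $\bar P$ is #BIS-hard. The construction is polynomial in $\log(1/\varepsilon)$, so we can also take $\varepsilon=2^{-|V(G)|-4}$ and recover $i(G)$ by rounding. Hence exact computation of $\bar P$ is #P-hard.

### C.5 Passing to the Score

Assemble $L$ copies of $D^p$ that share only constants from $C$. By Lemma 1(b), the resulting world is negative with probability $\bar P(D^p)^L$.

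Add a copy of an $s$-conflict $N\ni\tau_1$, with fresh constants outside $C$. Make the copy $\tau$ of $\tau_1$ endogenous with probability $\frac12$, and the other tuples of this copy exogenous. Call the result $D_L^p$.

Under $do(\tau\ \mathsf{in})$, every world contains $A_s\oplus_CN$, and so satisfies $\mathcal Q$. Under $do(\tau\ \mathsf{out})$, the added part fits $s$, and does not affect whether the world is negative. Therefore
$$\mathit{CE}(D_L^p,\mathcal Q,\tau)=\bar P(D^p)^L.$$
Taking $L=1$ gives #P-hardness of the exact CES.

For approximation, assume without loss of generality that $\delta<1$. We have $|D_L|\le L(|D|+m)$. Take the $L$-th root of an estimate that is within a factor $2^{|D_L|^{1-\delta}}$ of the score. It estimates $\bar P(D^p)$ within a factor $2^{(|D|+m)L^{-\delta}}$. This factor is at most $2^\varepsilon$ once $L\ge((|D|+m)/\varepsilon)^{1/\delta}$, which is a polynomial bound. The same argument without $N$ applies to $\bar P$. ■

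## D. Proofs of Section 5

**Proof of Proposition 3.** For each $S$-tuple $e=S(a,b)$, regard $R(a)$ and $T(b)$ as the two endpoints of an edge. Missing unary tuples have probability $0$.

If $p_e=1$, both endpoints must be absent from a negative world. We multiply by the probability that all such endpoints are absent, reset their probabilities to $0$, and delete these edges.

Conditioning on the indicators $x_v$ of the unary tuples now gives
$$\bar P(D^p)=\sum_x\ \prod_vp_v^{x_v}(1-p_v)^{1-x_v}\prod_{e=vv'}(1-p_e)^{\max\{x_v,x_{v'}\}}.$$
Substitute the indicators whose probabilities are $0$ or $1$. An edge with a fixed endpoint then contributes a constant, or a factor $(1-p_e)^{x_v}$ at its other endpoint. For the remaining edges, use
$$\max\{x_v,x_{v'}\}=\tfrac12\big(|x_v-x_{v'}|+x_v+x_{v'}\big).$$
Up to a known factor, the sum is thus the partition function of a ferromagnetic Ising model with local fields. Approximating it reduces to #BIS (Goldberg and Jerrum, 2007).

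If all probabilities lie in $\{0,\frac12,1\}$, then no field favours the value $1$. Add a vertex with value $x_0=0$, and write $x_v=|x_v-x_0|$. The fields become ferromagnetic interactions, and letting $x_0$ vary doubles the sum. We obtain a ferromagnetic Ising model without fields, whose partition function has an FPRAS (Jerrum and Sinclair, 1993).

In both cases, the reduction in Proposition 2(b) transfers the conclusion to the CES. ■

**Proof of Theorem 2.** There is $\zeta>0$ such that it is NP-hard to approximate the independence number $\alpha(G)$ of a cubic graph $G=(V,E)$ within additive error $\zeta|V|$ (Alimonti and Kann, 2000).

Orient the edges of $G$. Obtain $G'$ by replacing each edge $e=(a,b)$ with a path $a,e^-,e^+,b$. It has $n'=4|V|$ vertices, and $\alpha(G')=\alpha(G)+|E|$ (Poljak, 1974).

*The instance.* Fix an integer $k$. Let $\Theta$ consist of the triple $(*,*,*)$ and all triples
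$$\big((u,i),(u',j),(e,l)\big),$$
where $e=(a,b)\in E$, $(u,u')\in\{(a,a),(a,b),(b,b)\}$, and $i,j,l\in[k]$.

For $h\in\Theta$, assign to each variable $x$ a constant that records precisely those coordinates $h_d$ for which $x$ does not occur in $A_d$. Let $D$ contain the images of all atoms of $\mathcal Q$ under all these assignments. Then $|D|\le6mk^3|V|$.

The image of $A_d$ depends only on the two coordinates other than $d$. It also determines them, because of the first variables on the two triad paths that leave $A_d$.

In any match of $\mathcal Q$ in $D$, coordinate $d$ is preserved along the triad path that avoids the variables of $A_d$. So the images of $A_1,A_2,A_3$ are the three projections of a single triple. This triple belongs to $\Theta$. Indeed, either all its coordinates are $*$, or $u$ and $u'$ are endpoints of $e$ that are equal or form an arc of $G$.

Make the following tuples endogenous, and all others exogenous:

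- for each $a\in V$, the block of $k^2$ images of $A_3$ given by $((a,i),(a,j))$;
- for each $e=(a,b)$, a block $e^-$ of images of $A_2$ given by $((a,i),(e,l))$;
- for each $e=(a,b)$, a block $e^+$ of images of $A_1$ given by $((b,j),(e,l))$;
- the image $\tau$ of $A_1$ under $(*,*,*)$.

The blocks correspond to the vertices of $G'$. Two adjacent blocks have exactly one of the indices $i,j,l$ in common. By the description of the matches, a world satisfies $\mathcal Q$ iff it contains $\tau$, or contains tuples from two adjacent blocks that agree on their common index. Hence
$$\mathit{CE}^{UI}(D,\mathcal Q,\tau)=F\cdot2^{-k^2n'},$$
where $F$ is the number of negative worlds.

*Counting.* Arbitrary subsets of the blocks of a maximum independent set of $G'$ give $F\ge2^{k^2\alpha(G')}$.

Conversely, given a negative world, enclose its part in each block in the product of that part's two projections. There are at most $4^{kn'}$ such systems of rectangles. Rectangles of adjacent blocks have disjoint projections on their common index.

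So, for each $(i,j,l)\in[k]^3$, the blocks whose rectangles contain the corresponding pair of indices form an independent set of $G'$. Averaging over $(i,j,l)$ bounds the total area of the rectangles by $k^2\alpha(G')$. Therefore
$$\alpha(G')\le\frac{\log_2F}{k^2}\le\alpha(G')+\frac{8|V|}{k}.$$

An estimate of the score within a factor $2^{c|D|}$ thus determines $\alpha(G)$ within additive error $(8/k+6cmk)|V|$. Choosing $k>16/\zeta$ and $0<c<\zeta/(12mk)$ completes the proof. ■
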